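# A short proof of the Chen–Pearl criterion for selection bias, with its hypotheses made precise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Pearl (2013) gave a d-separation test for whether a conditional odds ratio can be recovered from selection-biased data, in graphs without resilient paths. Their proofs take thirteen lemmas and rest on a completeness theorem of Bareinboim and Pearl. We give a direct proof in five short lemmas, using only standard facts about d-separation. Sufficiency follows by replacing the outcome with a fair coin. Necessity follows by moving one factor from the outcome to the selection mechanism.

We assume that some stratum of the data shows all four treatment–outcome pairs, and we leave the treatment–outcome edge out of the test graph, as the original proof tacitly does. Sufficiency holds with arbitrary unobservable variables. Necessity holds when all ancestors of the conditioning covariates are observable, which includes the fully observed setting in which Chen and Pearl define recoverability. Without that hypothesis necessity is false, and the test instead characterizes recovery within each covariate stratum.

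## 1 INTRODUCTION

When the chance of entering a sample depends on the variables under study, the sample can misrepresent the population however large it is. The odds ratio (OR) between a binary treatment $X$ and a binary outcome $Y$ survives some selection mechanisms, such as selection on $Y$ alone. Chen and Pearl (2013) described these mechanisms graphically. Certain *resilient paths* rule out recovery of $OR(Y,X|\mathbf C)$. Their main theorem says that, in the absence of such paths, recovery is decided by d-separation in a subgraph called the *drainage graph*.

The only earlier proof we know is the original. It shows that the test is equivalent to a recursive criterion of Bareinboim and Pearl (2012), and it takes the necessity of that criterion as given. This paper proves both directions from the definitions, with no recursion, ordering of covariates or minimal separators. The same tools give the companion theorem on resilient paths.

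The published main theorem needs care in three places.

1. Some positivity is needed for the recovered OR to be defined. We assume overlap in a single stratum (Definition 2).
2. The edge $X\to Y$ must be left out of the drainage graph. Lemma 4 of Chen and Pearl presupposes this.
3. For necessity, the ancestors of $\mathbf C$ must be observable. This is automatic under their formal definition, where the data cover every variable except the selection indicator. It is also automatic when $\mathbf C$ is empty, as in all their examples.

Section 4 shows that the theorem is false if any one of these is dropped.

Throughout, $G$ is a directed acyclic graph (DAG) containing $X\to Y$, and the selection indicator $S$ is a sink. Variables are discrete. The variables $X,Y,S$ take values in $\{0,1\}$, and $G$ does not fix the ranges of the others. The variables $X,Y,\mathbf C$ are observable, and others may not be. The set $\mathrm{An}(\mathbf W)$ consists of $\mathbf W$ and its ancestors. As in the earlier work, $\mathbf C$ is *$X$-independent*: $\mathrm{An}(X)\cap\mathrm{An}(\mathbf C)=\emptyset$.

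Colliders and non-colliders are interior nodes of a path, and *open* means not blocked. A path with endpoint $Y$ *enters* or *leaves* $Y$ according to the direction of its edge at $Y$. We write $G_{\overline Y}$ for $G$ without the arrows into $Y$, and $G_{\underline Y}$ for $G$ without the arrows out of $Y$.

## 2 BACKGROUND

This section defines recovery and credits the ideas on which the proof draws.

### 2.1 The Odds Ratio

**Definition 1.** *(Odds Ratio)* When the four probabilities $P(x,y|\mathbf c)$ are positive,
$$OR(Y,X|\mathbf c)=\frac{P(1,1|\mathbf c)\,P(0,0|\mathbf c)}{P(1,0|\mathbf c)\,P(0,1|\mathbf c)}.$$

**Definition 2.** *(Overlap)* A distribution $P$ has *overlap at* $\mathbf c$ if, for some value $\mathbf w$ of the remaining observable variables, $P(x,y,\mathbf c,\mathbf w,S=1)>0$ for all four pairs $(x,y)$.

**Definition 3.** *(Recoverability)* Let $\mathbf c$ be any value, and let $P_1,P_2$ be any two distributions that factorize according to $G$ and have overlap at $\mathbf c$.

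- $OR(Y,X|\mathbf C)$ is *$G$-recoverable* if $P_1$ and $P_2$ agree on $OR(Y,X|\mathbf c)$ whenever they agree on the law of the observable variables given $S=1$.
- It is *recoverable within strata* if they agree on $OR(Y,X|\mathbf c)$ whenever they agree on the law of the observable variables given $\mathbf C=\mathbf c$ and $S=1$.

The first notion is that of Bareinboim and Pearl (2012), with overlap made explicit. The second implies the first.

### 2.2 Previous Work

Earlier criteria are built on *collapsibility*: $OR(Y,X|\mathbf T,\mathbf U)=OR(Y,X|\mathbf U)$ if $(X\perp\!\!\!\perp\mathbf T|Y,\mathbf U)$ or $(Y\perp\!\!\!\perp\mathbf T|X,\mathbf U)$ (Whittemore, 1978). Didelez et al. (2010) applied this rule along a sequence of covariates. Bareinboim and Pearl (2012) stated that the existence of a suitable sequence is necessary as well as sufficient for recovery. Chen and Pearl (2013) replaced the search for a sequence by their test. We use collapsibility only in examples.

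Several of our ingredients are known.

- Selection multiplies the OR by the cross-ratio of the selection probabilities (Kleinbaum et al., 1982; Jiang and Ding, 2016).
- Kenah (2021) obtained a sufficient condition for case-control studies by intervening on the outcome, using the graphs of Richardson and Robins (2013). This is the closest precedent for our sufficiency argument, whose equation (2) is an instance of Rule 2 of the do-calculus (Pearl, 1995).
- Counterexamples that pass bits through a graph are in the style of Shpitser and Pearl (2006).
- Using the selected distribution itself as a second model is a device from Bareinboim and Pearl (2012).
- Kivva et al. (2022) showed that positivity needs attention in completeness proofs.

## 3 THE CRITERION FOR ODDS RATIO RECOVERY

We first reduce resilient paths to a single kind of connection, and then state the recovery test. Definitions 4 and 6 restate those of Chen and Pearl, apart from the terms *strict* and *outward* and the omission of $X\to Y$.

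### 3.1 Non-Recoverability and Resilient Paths

**Definition 4.** *(Resilient Paths)* A node $W\notin\mathbf C\cup X\cup Y$ may have *resilient paths* of three types.

1. A path from $Y$ to $W$, open given $\mathbf C\cup X$, on which $X$ is a collider.
2. A path from $X$ to $W$, open given $\mathbf C\cup Y$, on which $Y$ is a collider.
3. A path $p$ from $X$ to $Y$ with a non-collider $T$ that is joined to $W$ by a path $p'$, where $p$ and $p'$ are open given $\mathbf C$.

A Type 3 path is *strict* if $p'$ can be chosen to avoid $X$ and $Y$. A set is *non-resilient* if none of its members has a resilient path.

**Definition 5.** *(Links)* A *link* to $W\notin\mathbf C\cup X\cup Y$ is a walk from $Y$ to $W$ that stays in $\mathrm{An}(\mathbf C\cup Y\cup W)$, uses no arrow out of $Y$, and has no non-collider in $\mathbf C\cup X$. Nodes with a link are *linked*, and all other nodes are *unlinked*.

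A walk may repeat nodes and edges, and each interior occurrence of a node is classified separately as a collider or non-collider. We can therefore extend a link without examining where it crosses itself. Lemma 1 in the Appendix shows that the linked nodes are exactly those with a resilient path of Type 1, Type 2 or strict Type 3.

**Theorem 1.** *If $S$ has a resilient path of Type 1, Type 2 or strict Type 3, then $OR(Y,X|\mathbf C)$ is not $G$-recoverable.*

*Proof.* See Appendix. ∎

Chen and Pearl do not state the strictness condition, but it is needed (Subsection 4.1).

### 3.2 Recovery Test

**Definition 6.** *(Drainage Graph)* A *drain* is a path from $X$ to $Y$ that has at least one collider, has all its colliders in $\mathrm{An}(\mathbf C\cup S)$, and has no non-collider in $\mathbf C$. It is *outward* if it leaves $Y$. The *drainage graph* $\hat G$ has the nodes of $G$. Its edges are those, other than $X\to Y$, that lie on a drain or on a directed path from a collider of a drain to $\mathbf C\cup S$.

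Below, $\mathbf Z$ is always disjoint from $\mathbf C\cup X\cup Y\cup S$.

**Theorem 2.** *Suppose $S$ has no resilient path, and consider the condition*

> **(D)** *some observable non-resilient set $\mathbf Z\subseteq\mathrm{An}(\mathbf C\cup S)$ satisfies $(X\perp\!\!\!\perp Y|S,\mathbf C,\mathbf Z)_{\hat G}$.*

*(a) If (D) holds, then $OR(Y,X|\mathbf C)$ is recoverable within strata, and hence $G$-recoverable. For every $\mathbf Z$ as in (D),*
$$OR(Y,X|\mathbf c)=OR(Y,X|\mathbf c,\mathbf z,S=1)\tag{1}$$
*wherever the right side is defined.*

*(b) If $OR(Y,X|\mathbf C)$ is $G$-recoverable and every ancestor of $\mathbf C$ is observable, then (D) holds.*

*(c) If $OR(Y,X|\mathbf C)$ is recoverable within strata, then (D) holds, whether or not the ancestors of $\mathbf C$ are observable.*

*Proof.* See Appendix. ∎

Parts (a) and (b) are the main theorem of Chen and Pearl. Part (c) is what remains true where the hypothesis of (b) fails.

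To see the idea, take the graph with edges $X\to Y\to W\to S$ and $X\to S$. Its only drain is $X\to S\leftarrow W\leftarrow Y$.

If $W$ is observable, conditioning on $W$ and $S=1$ multiplies the OR by a factor that does not depend on how $Y$ is generated. We may therefore compute this factor with $Y$ a fair coin. Then $X$ and $Y$ are independent both before and after conditioning, so the factor is 1.

If $W$ is unobservable, it may be a copy of $Y$. An association in the sample can then come from the mechanism of $Y$ or from that of $S$, and the data cannot tell which.

The proof also gives a form of the criterion that applies with or without resilient paths.

**Corollary 1.** *$OR(Y,X|\mathbf C)$ is recoverable within strata if and only if $S$ is unlinked and every outward drain has an observable non-collider. When every ancestor of $\mathbf C$ is observable, the same condition characterizes $G$-recoverability.*

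*Proof.* See Appendix. ∎

## 4 SCOPE OF THE CRITERION

This section shows why the qualifications above are needed. The proofs in the Appendix do not depend on it.

In three of the examples, $X$ is the only parent of $Y$. Such a graph has no resilient paths: no node is linked, and every path from $X$ to $Y$ other than the edge has a collider that descends from $Y$.

### 4.1 The Graphical Definitions

Let $\mathbf C=\emptyset$ and let all variables be observable. Take the edges
$$X\leftarrow U_1\to M\leftarrow U_2\to S,\qquad M\to X\to Y\to S.$$
Collapsibility gives $OR(Y,X)=OR(Y,X|U_2)=OR(Y,X|U_2,S=1)$. However, $M$ is a collider of a drain, and its only directed path to $S$ uses $X\to Y$. If that edge were kept in $\hat G$, condition (D) would fail.

Next take the edges $X\to Y\to S$, $X\to M\to Y$ and $M\leftarrow U\to Y$. The OR is recoverable because $(X\perp\!\!\!\perp S|Y)$. Yet $X\to M\to Y$ is a non-strict Type 3 path for $S$. So Theorem 1 needs strictness.

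One could instead require strictness in Definition 4 itself. The second graph then has no resilient path for $S$, but it fails (D), since $\hat G$ contains $X\to M\to Y$ and $M$ is resilient. Under that reading, Theorem 2 holds with *all* arrows into $Y$ omitted from $\hat G$. The Appendix covers this version too.

### 4.2 Unobservable Ancestors of C

Let $\mathbf C=\{C\}$, let $U_1,U_2$ be unobservable, and take the edges
$$X\to Y\to S,\qquad X\to W\to S,\qquad W\leftarrow U_1\to C\leftarrow U_2\to S.$$
The drain $X\to W\leftarrow U_1\to C\leftarrow U_2\to S\leftarrow Y$ is open in $\hat G$ given $S$, $C$ and any observable $\mathbf Z$. So (D) fails. Nevertheless $(Y\perp\!\!\!\perp C,W|X)$ and $(X\perp\!\!\!\perp S|W,Y)$, which give
$$OR(Y,X|C)=OR(Y,X)=OR(Y,X|W)=OR(Y,X|W,S=1).$$
The OR is thus $G$-recoverable, by an estimand that pools over $C$. Hence the observability hypothesis in (b) cannot be removed.

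By (c), this OR is not recoverable within strata. The example therefore also contradicts the necessity of the recursive criterion, as quoted in Theorem 4 of Chen and Pearl, when such unobservable variables are allowed.

### 4.3 Positivity

Without overlap, recovery fails even for $X\to Y\to S$, as $S=Y$ shows. At the other extreme, one might admit only strictly positive distributions.

When all variables are observable, this leaves Theorem 2 unchanged. Only the two models of Lemma 3 need replacing, and the drain in that lemma is then $X\to M\leftarrow Y$. Let $M$ be a noisy copy of $X\oplus Y$, pass noisy copies down a directed path to $S$, and let all other variables be independent fair coins. This model has OR equal to 1. Its law given $S=1$ is positive, factorizes according to $G$ without $S$, and has a different OR. Adjoining an independent $S$ gives the second model.

With unobservable variables, necessity can fail under strict positivity. Let $U$ be unobservable, and take the edges
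$$X\to Y,\qquad X\to D_1\leftarrow U\to D_2\leftarrow Y,\qquad D_1\to E_1\to S\leftarrow E_2\leftarrow D_2.$$
Condition (D) fails. Suppose positive $P_1,P_2$ give the same selected data. On the observable variables, $P_2/P_1$ is then a function of $(e_1,e_2)$ alone. Fixing $x,y,d_1,d_2$ in the two factorizations shows that it is a product $t_1(e_1)t_2(e_2)$.

Now sum $P_2/t_1=P_1t_2$ over $d_1,d_2,e_1,e_2$, using $(E_1\perp\!\!\!\perp Y|X)$ and $(E_2\perp\!\!\!\perp X|Y)$. The result has the form $P_2(x,y)f(x)=P_1(x,y)g(y)$, so the two ORs agree. Thus the zeros in the models of Lemma 3 cannot be avoided in general. The published definition of recoverability permits them.

## 5 CONCLUSION

Under overlap, and with $X\to Y$ omitted from the drainage graph, the Chen–Pearl test follows from two operations on the mechanism of the outcome: replacing it with a coin, and exchanging it with a selection factor. In graphs without resilient paths, the test characterizes recovery within strata. It characterizes $G$-recoverability when the ancestors of $\mathbf C$ are observable. When they are not, pooling across strata can recover more, and we do not give a complete criterion for that case.

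## Appendix

We use two standard results (Lauritzen et al., 1990). The first is that d-separation in a DAG implies conditional independence in every distribution that factorizes according to it. The second is the moralization criterion.

**Theorem 3.** *In a DAG, distinct nodes $U,W\notin\mathbf K$ are d-connected given $\mathbf K$ if and only if some walk between them stays in $\mathrm{An}(U\cup W\cup\mathbf K)$ and has no non-collider in $\mathbf K$.*

The usual statement asks for a walk avoiding $\mathbf K$ in the moral graph of that ancestral set. To pass between the two forms, delete the colliders, or insert a common child for each moral edge.

We also use three elementary observations without further comment.

- Every node of a path is an ancestor of an endpoint or of a collider of that path.
- The set $\mathrm{An}(\mathbf C\cup Y)$ contains $X$ and contains no proper descendant of $Y$.
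- If a path leaves $Y$, its collider nearest $Y$ is a proper descendant of $Y$. Such a collider exists if the other endpoint is $X$.

**Wiring a path.** Both counterexamples use the following construction. The colliders $M_1,\dots,M_k$ of a path $\pi$ cut it into collider-free sections $\pi_0,\dots,\pi_k$. Each section has one *source*, from which all its arrows point away.

The source of $\pi_j$ tosses a fair coin $b_j\in\{0,1\}$. The other nodes of $\pi_j$, except the $M_i$, copy this *bit* from their parent on $\pi_j$. Each $M_i$ reads its two parents on $\pi$ and forms the *message*
$$d_i=b_i-b_{i-1}\in\{-1,0,1\}.$$
The message is copied along a chosen directed path from $M_i$, called its *tail*, which may have length zero.

The value of a node is the tuple of bits and messages it holds, so tails may meet each other and $\pi$ freely. A node that holds nothing is constant. The binary nodes $X,Y,S$ receive their own rules below. Every node uses only its parents and private randomness, so the distribution factorizes according to $G$. In both uses, $\mathbf C$ holds only messages, and $\mathbf c_0$ denotes the value in which they all vanish.

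### Theorem 1

**Lemma 1.** *For $W\notin\mathbf C\cup X\cup Y$, the following are equivalent:*

1. *$W$ is linked;*
2. *$Y$ and $W$ are d-connected given $\mathbf C\cup X$ in $G_{\underline Y}$;*
3. *$W$ has a resilient path of Type 1, Type 2 or strict Type 3.*

*Proof.* The set $\mathrm{An}(\mathbf C\cup Y\cup W)$ is the same in $G$ and $G_{\underline Y}$, so statements 1 and 2 are equivalent by Theorem 3.

Take an open path as in statement 2. If it contains $X$, then $X$ is a collider and the path has Type 1. Otherwise, prefixing $X\to Y$ gives a path of Type 2.

Conversely, each of the three paths gives a link. A Type 1 path has colliders, all in $\mathrm{An}(\mathbf C\cup Y)$, so it enters $Y$ and is itself a link. For Type 2, take the part from $Y$ to $W$. For strict Type 3, the path $p$ has no collider outside $\mathrm{An}(\mathbf C)$, so it enters $Y$. Follow $p$ from $Y$ to $T$, and then follow $p'$. ∎

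*Proof of Theorem 1.* By Lemma 1, some path $\pi$ from $Y$ to $S$ is open given $\mathbf C\cup X$ in $G_{\underline Y}$. The sources of its sections are non-colliders, so they lie outside $\mathbf C\cup X\cup Y\cup S$.

Wire $\pi$, running each tail to its first node in $\mathbf C\cup X$. These tails avoid $Y$ and $S$. Let $X$ be a fair coin if all messages ending at $X$ vanish, and let $X=0$ otherwise. Set
$$S=b_k,\qquad \Pr(Y=1|x,b_0)=(1+xb_0)/3.$$
This defines $P_1$. Let $P_2$ be the same model with the coin $b_k$ fixed at 1. Then $P_1(\cdot|S=1)=P_2(\cdot|S=1)$. The outcomes in which all bits equal 1 give both models overlap at $\mathbf c_0$.

Given $\mathbf c_0$ and $X=0$, the probability of $Y=1$ is $1/3$ in both models. Given $\mathbf c_0$ and $X=1$, all bits are equal. Their common value is fair under $P_1$ and is 1 under $P_2$, so the probability of $Y=1$ is $1/2$ and $2/3$, respectively. The ORs therefore differ. ∎

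### Theorem 2

#### (⇒)

**Lemma 2.** *If $S$ is unlinked, then all nodes of an outward drain are unlinked and lie in $\mathrm{An}(\mathbf C\cup S)$.*

*Proof.* Let $M$ be the collider nearest $Y$. It is a proper descendant of $Y$, so it lies outside $\mathrm{An}(\mathbf C\cup Y)$. It therefore has a directed path to $S$ that avoids $\mathbf C\cup X\cup Y$. In particular $X,Y\in\mathrm{An}(S)$, so the drain lies in $\mathrm{An}(\mathbf C\cup S)$.

A link to an interior node could be continued along the drain to $M$ and then down to $S$. Both junctions lie outside $\mathbf C\cup X$, so the result would be a link to $S$. ∎

**Lemma 3.** *Suppose $S$ is unlinked and some outward drain $\pi$ has no observable non-collider. Then $OR(Y,X|\mathbf C)$ is not recoverable within strata. If every ancestor of $\mathbf C$ is observable, it is not $G$-recoverable.*

*Proof.* Number the colliders $M_1,\dots,M_k$ from $X$ to $Y$. For the tail of $M_i$, take a directed path to $\mathbf C\cup S$ and stop at its first node in $\mathbf C\cup X\cup Y\cup S$. No tail ends at $Y$, since its reverse would be a link to $M_i$, contrary to Lemma 2. The tail of $M_k$ ends at $S$, since $M_k$ descends from $Y$.

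Wire $\pi$ with the following rules.

- $S=1$ exactly when all messages ending at $S$ vanish.
- Let $\mu$ be the sum of the messages ending at $X$. Set $X=1$ if $\mu>0$, and $X=0$ if $\mu<0$. If $\mu=0$, then $X$ copies $b_0$, or tosses a fair coin if it is the source of $\pi_0$. When $X$ is the source, $b_0$ means the value of $X$, however it was set.
- The source of $\pi_k$ is $Y$, and $b_k=Y$. The last message $d_k$ is not a difference but a random element of $\{0,1\}$.

The two models differ only in how $Y$ and $d_k$ are drawn. Let $\kappa(y|x)$ be $2/3$ if $y=x$ and $1/3$ otherwise.

| | $\Pr(Y=y\mid X=x)$ | $\Pr(d_k=0\mid b_{k-1}=b,\ b_k=y)$ |
|---|---|---|
| $P_1$ | $1/2$ | $\kappa(y\mid b)$ |
| $P_2$ | $\kappa(y\mid x)$ | $1/2$ |

*The models agree on the event $\{\mathbf C=\mathbf c_0,\ S=1\}$.* On this event every message not ending at $X$ vanishes. Hence $d_k=0$ and
$$\mu=d_1+\dots+d_{k-1}=b_{k-1}-b_0.$$
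If $\mu>0$, then $b_{k-1}=1=X$. If $\mu<0$, then $b_{k-1}=0=X$. If $\mu=0$, then $b_{k-1}=b_0=X$. So in either row of the table the two entries multiply to $\kappa(y|x)/2$. All other factors are shared.

*Both models have overlap at $\mathbf c_0$.* For any $(x,y)$, there is positive probability that the coins of $\pi_0,\dots,\pi_{k-1}$ all show $x$, that $Y=y$, and that $d_k=0$. Then $X=x$, all messages vanish, and $S=1$. The non-colliders of $\pi$ are unobservable, so observable nodes other than $X$ and $Y$ hold only messages. They therefore take the same values for all four pairs.

*The ORs differ.* Since $\mathbf C$ contains no descendant of $Y$, the first column gives $OR(Y,X|\mathbf c_0)=1$ under $P_1$ and $4$ under $P_2$. This proves the first claim.

Finally, suppose the tail of some $M_i$ ends in $\mathbf C$. The parents of $M_i$ on $\pi$ are then ancestors of $\mathbf C$. They cannot be $X$ or $Y$, so they are non-colliders of $\pi$, and hence unobservable. Thus, if every ancestor of $\mathbf C$ is observable, no tail ends in $\mathbf C$. Then $\mathbf C$ is constant, and the models agree on all of $\{S=1\}$. ∎

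The next lemma serves only to match the published form of the test.

**Lemma 4.** *Suppose $S$ has no resilient path and $G$ has a drain. Then no node has a Type 3 path. Moreover, let $\pi$ be any path from $X$ to $Y$, other than the edge, with all colliders in $\mathrm{An}(\mathbf C\cup S)$ and no non-collider in $\mathbf C$. Then $\pi$ is an outward drain.*

*Proof.* Call a node an *exit* if it has a directed path to $S$ that avoids $\mathbf C\cup X\cup Y$. A path $\pi$ as in the statement cannot both enter $Y$ and contain an exit. Otherwise, following it from $Y$ to the exit and on to $S$ would link $S$, contrary to Lemma 1.

First, $X\in\mathrm{An}(S)$. If not, then $X,Y\notin\mathrm{An}(\mathbf C\cup S)$, so the given drain enters $Y$. Its collider nearest $X$ shares an ancestor with $X$, and so lies outside $\mathrm{An}(\mathbf C)$. That collider is then an exit, a contradiction.

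Next, suppose a path $p$ from $X$ to $Y$, other than the edge, is open given $\mathbf C$. The neighbor $T$ of $X$ on $p$ is a non-collider, because $X\notin\mathrm{An}(\mathbf C)$. The walk $T-X\to\dots\to S$ contains a collider-free path from $T$ to $S$ that avoids $\mathbf C$. So $p$ is a Type 3 path for $S$, a contradiction. Hence no such $p$ exists, and no node has a Type 3 path.

It follows that $\mathbf C$ d-separates $X$ and $Y$ once the edge is deleted. By Theorem 3, $\pi$ has a node outside $\mathrm{An}(\mathbf C\cup X\cup Y)$. That node lies in $\mathrm{An}(S)$, so it is an exit. Therefore $\pi$ leaves $Y$ and is an outward drain. ∎

*Proof of Theorem 2(b) and (c).* If $G$ has no drain, then $\hat G$ has no edges and $\mathbf Z=\emptyset$ satisfies (D).

Otherwise, let $\mathbf Z$ consist of all observable non-colliders of outward drains. By Lemmas 1, 2 and 4, it is non-resilient and lies in $\mathrm{An}(\mathbf C\cup S)$. A path from $X$ to $Y$ that is open in $\hat G$ given $S,\mathbf C,\mathbf Z$ would be an outward drain, by Lemma 4. By Lemma 3 it would have an observable non-collider. That node lies in $\mathbf Z$ and blocks the path, a contradiction. ∎

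#### (⇐)

**Lemma 5.** *Let $S$ and all nodes of $\mathbf Z\subseteq\mathrm{An}(\mathbf C\cup S)$ be unlinked. If no outward drain is open in $G_{\overline Y}$ given $S,\mathbf C,\mathbf Z$, then (1) holds wherever its right side is defined.*

*Proof.* Let $P$ factorize according to $G$. Form $Q$ by replacing the factor of $Y$ with $1/2$, so that $Q$ factorizes according to $G_{\overline Y}$.

For fixed $y$, form $P_y$ from $P$ by substituting the constant $y$ for $Y$ in the factors of the children of $Y$. Then $P_y$ factorizes according to $G_{\underline Y}$, agrees with $P$ on $\{Y=y\}$, and has marginal $Q(\cdot|y)$ on the variables other than $Y$. By Lemma 1, $(Y\perp\!\!\!\perp\mathbf Z,S|X,\mathbf C)$ holds under $P_y$. Hence
$$P(\mathbf z,S=1|x,y,\mathbf c)=P_y(\mathbf z,S=1|x,\mathbf c)=Q(\mathbf z,S=1|x,y,\mathbf c).\tag{2}$$
Call this quantity $h(x,y)$. It is defined and positive when the right side of (1) is defined. By Bayes' rule, under both $P$ and $Q$,
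$$OR(Y,X|\mathbf c,\mathbf z,S=1)=OR(Y,X|\mathbf c)\cdot\frac{h(1,1)\,h(0,0)}{h(1,0)\,h(0,1)}.$$

Under $Q$, the OR on the right is 1, because $Y$ is a coin with no descendant in $\mathbf C\cup X$. The OR on the left is also 1, because any path from $X$ to $Y$ that is open in $G_{\overline Y}$ given $S,\mathbf C,\mathbf Z$ would be an outward drain. So the fraction equals 1, which gives (1) under $P$. ∎

*Proof of Theorem 2(a).* By Lemma 1, $S$ and the nodes of $\mathbf Z$ are unlinked. Suppose an outward drain is open in $G_{\overline Y}$ given $S,\mathbf C,\mathbf Z$. Each of its colliders has a directed path in $G_{\overline Y}$ to $S\cup\mathbf C\cup\mathbf Z$. That path avoids $X\to Y$ and extends in $G$ to a directed path ending in $\mathbf C\cup S$, so it lies in $\hat G$. The drain is therefore open in $\hat G$, contrary to (D).

Lemma 5 now gives (1). Overlap at $\mathbf c$ supplies a value $\mathbf z$ for which the right side is defined. That side depends only on the law of the observable variables given $\mathbf C=\mathbf c$ and $S=1$. ∎

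*Proof of Corollary 1.* Necessity follows from Lemma 1, Theorem 1 and Lemma 3. For sufficiency, let $\mathbf Z$ consist of all observable non-colliders of outward drains, and apply Lemmas 2 and 5. ∎

*Remark.* Suppose Definition 4 admits only strict Type 3 paths, and all arrows into $Y$ are omitted from $\hat G$. Then resilient means linked, by Lemma 1, and every path from $X$ to $Y$ in $\hat G$ leaves $Y$. These two facts replace the two uses of Lemma 4, and the rest of the proof of Theorem 2 is unchanged.

## References

E. Bareinboim and J. Pearl. Controlling selection bias in causal inference. In *Proceedings of AISTATS*, PMLR 22:100–108, 2012.

E. Y.-J. Chen and J. Pearl. A simple criterion for controlling selection bias. In *Proceedings of AISTATS*, PMLR 31:170–177, 2013.

V. Didelez, S. Kreiner, and N. Keiding. Graphical models for inference under outcome-dependent sampling. *Statistical Science*, 25(3):368–387, 2010.

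Z. Jiang and P. Ding. The directions of selection bias. arXiv:1609.07834, 2016.

E. Kenah. A potential outcomes approach to selection bias. arXiv:2008.03786, version of 2021.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. arXiv:2206.01081, 2022.

D. G. Kleinbaum, L. L. Kupper, and H. Morgenstern. *Epidemiologic Research: Principles and Quantitative Methods*. Wiley, 1982.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82(4):669–688, 1995.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

I. Shpitser and J. Pearl. Identification of conditional interventional distributions. In *Proceedings of UAI*, 2006. arXiv:1206.6876.

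A. S. Whittemore. Collapsibility of multidimensional contingency tables. *Journal of the Royal Statistical Society, Series B*, 40(3):328–340, 1978.
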